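\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The uncertainty threshold in probability for large linear systems
with multiplicative noise at the control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a discrete-time linear system with constant coefficients whose
inputs are multiplied by i.i.d.\ gains with a bounded density, a finite
eighth moment and signal-to-noise ratio $s$. The criterion is the probability
that the state lies in a bounded set at a distant time. For a scalar system
this probability can tend to one beyond the mean-square threshold. We prove
that this is impossible if the inputs have bounded overlap and an impulse has
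no sparse compensation: a Riccati inequality with a margin then forces
exponential divergence under every causal control. The constants in these
hypotheses do not depend on the numbers of states and inputs. Two exact
thresholds follow, valid with probability tending to one as the dimension
grows. For weakly unstable oscillators with random frequencies and $m$
Gaussian input vectors the threshold is $\log \det A=\frac{m}{2}\log (1+s)$.
For a bounded normal matrix with a full orthogonal set of randomly oriented
inputs and independent gains it is $s=\int (|\lambda |^{2}-1)^{+}d\nu $,
provided that the support of the limiting spectral law $\nu $ has an
accumulation point in $|\lambda |>1$.
\end{abstract}

\section{Introduction}

We study the problem
\begin{gather}
x_{k+1}=Ax_{k}+\sum_{j=1}^{r}\xi _{k}^{j}B_{j}u_{k}^{j},\qquad k=0,1,\ldots ,
\label{sys} \\
\varphi _{N}(x_{0},Q)=\sup_{u\in \mathfrak{U}}\Prob(x_{N}\in Q),  \label{fun}
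\end{gather}
in which $Q$ is a bounded neighborhood of the origin and the $\xi _{k}^{j}$
are independent copies of a random gain $\xi $. Put
$s=(\E\xi )^{2}/\operatorname{Var}\xi $.

Smirnov \cite{Smirnov} proved an existence theorem and a maximum principle for
the probability of reaching a set, with deterministic controls and a
piecewise constant noise multiplying the control of a linear differential
system. If the coefficients are constant, there is no forcing term, and the
control is held on equal intervals between the jumps of the noise, his system
takes the form (\ref{sys}) with $r=1$. We ask how large the probability can be
made on a long horizon when every causal control is allowed.

The mean-square version of this question is classical. By the uncertainty
threshold principle \cite{AKG}, the scalar system with $A=a$ is mean-square
stabilizable exactly when $a^{2}<1+s$. For a controllable unstable system with
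one input the condition is $\sum \log ^{+}|\lambda _{i}|<\frac{1}{2}\log (1+s)$,
where the $\lambda _{i}$ are the eigenvalues of $A$ \cite{Elia}. Further
second-moment results for vector systems are in \cite{XXQ,Arya,Cheng}. A second
moment can be carried by rare events, so these results give no upper bound for
(\ref{fun}). Indeed, Ranade and Sahai \cite{RS} showed that the scalar threshold
in probability is $\log |a|=\max_{d}\E(-\log |1+d\xi |)$, which is in general
larger. A scalar impossibility result in probability, for noise in the
observation, is proved in \cite{Ding}.

We show that for two classes of large random systems the threshold for
(\ref{fun}) is nevertheless the mean-square one. On one side of it
$\varphi _{N}\rightarrow 1$ and on the other $\varphi _{N}\rightarrow 0$, both
exponentially fast. The first class consists of many weakly unstable
oscillators with random frequencies and a fixed number of Gaussian input
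vectors (Theorem 2). The second consists of bounded normal matrices, under a
nondegeneracy condition on the unstable spectrum, with as many randomly
oriented inputs as states (Theorem 3). In particular, many scalar systems that
are separately stabilizable with probability one can lose this property under
a random coupling of arbitrarily small fixed norm (Example 3).

The positive halves of these theorems use the standard minimum-energy
feedback. The negative halves follow from Theorem 1, a criterion for
divergence of an individual system with constants independent of the
dimension. For uncontrolled products of large random matrices, agreement of the
almost sure and mean-square growth rates goes back to Cohen and Newman
\cite{CN}. The difficulty here is that the controller chooses where the noise
enters. It may stake the whole state on one gain, as in the scalar case, and
then no averaging takes place.

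Section \ref{state} fixes the assumptions. Section \ref{aux} introduces a norm
that comes from a noiseless control problem, and Section \ref{conj} estimates
a conjugate process in the dual norm. The divergence theorem is proved in
Section \ref{div} and the thresholds are found in Section \ref{cond}.

\section{Statement of the problem}

\label{state}

Throughout, $\xi $ has a bounded density and $\E\xi ^{8}<\infty $. After
rescaling the controls we may write
\begin{equation*}
\xi _{k}^{j}=\mu +\eta _{k}^{j},\qquad \E\eta _{k}^{j}=0,\qquad
\E(\eta _{k}^{j})^{2}=1,\qquad s=\mu ^{2}.
\end{equation*}
Let $(\F_{k})$ be any filtration such that $(\xi _{k}^{1},\ldots ,\xi _{k}^{r})$
is $\F_{k+1}$-measurable and independent of $\F_{k}$. The class $\mathfrak{U}$
consists of all sequences of $\F_{k}$-measurable vectors
$u_{k}=(u_{k}^{1},\ldots ,u_{k}^{r})$. Thus controls may be nonlinear,
randomized and dependent on the whole past, and they need not be bounded or
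integrable. We write $B=(B_{1},\ldots ,B_{r})$. The symbol $|\cdot |$ denotes
a Euclidean norm or the corresponding operator norm.

Call the system \textit{stabilizable} if some linear feedback makes
$\E|x_{N}|^{2}$ decay exponentially for every $x_{0}$. Then $1-\varphi _{N}$
decays exponentially. Call the system \textit{divergent from} $x_{0}$ if
\begin{equation*}
\sup_{u\in \mathfrak{U}}\E|x_{N}|^{-1/8}
\end{equation*}
decays exponentially in $N$. Then $\varphi _{N}(x_{0},Q)$ decays exponentially
for every bounded $Q$, by Markov's inequality. By the Borel--Cantelli lemma,
$|x_{N}|$ also grows exponentially almost surely under every control. In both
definitions the rate may depend on the system.

We use two known facts about independent copies $\eta ^{1},\ldots ,\eta ^{r}$
of $\xi -\mu $. In both, $C$ depends only on the law of $\xi $. First, if
$\sum a_{j}^{2}=1$, then the density of $\sum a_{j}\eta ^{j}$ is at most $C$
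\cite[Theorem 1.2]{RV}. Second, by Whittle's inequalities \cite{Whittle},
\begin{equation}
\Bigl\Vert \sum_{j}a_{j}\eta ^{j}+\sum_{i,j}b_{ij}(\eta ^{i}\eta ^{j}-\delta
_{ij})\Bigr\Vert _{L^{4}}^{2}\leq C\Bigl(\sum_{j}a_{j}^{2}+\sum_{i,j}b_{ij}^{2}\Bigr).
\label{whittle}
\end{equation}

\textbf{Lemma 1.} \textit{Let $X=a+\sum_{j}\eta ^{j}v^{j}$, where $a$ and the
$v^{j}$ are fixed vectors in a Euclidean space. Let $\Vert \cdot \Vert $ be
any norm on this space. With $C$ depending only on the law of $\xi $,}
\begin{equation*}
\E|X|^{-1/2}\leq C(\E|X|^{2})^{-1/4},\qquad
\E\Vert X\Vert ^{-1/2}\leq C\bigl(\max_{j}\Vert v^{j}\Vert \bigr)^{-1/2}.
\end{equation*}

\textbf{Proof.} For the second inequality, apply to $X$ a norming functional
of $v^{j}$, condition on all $\eta ^{i}$ with $i\neq j$, and use the bounded
density of $\eta ^{j}$.

We prove the first inequality in dimension one to begin with. There $X=a+bS$,
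where $S$ has mean zero, variance one and density at most $C$. If
$|a|\leq |b|$, the density bound suffices, and the case $b=0$ is trivial.
Otherwise rescale so that $a=1>|b|>0$. For $t\leq 1/2$ the density bound and
Chebyshev's inequality give
\begin{equation*}
\Prob(|X|\leq t)\leq \min (Ct/|b|,4b^{2})\leq C^{\prime }t^{2/3},
\end{equation*}
so $\E|X|^{-1/2}$ is bounded.

In general let $g$ be an independent standard Gaussian vector and put
$c_{0}=\E|g_{1}|^{-1/2}$. Assume $\E|X|^{2}=1$, so that the eigenvalues
$\theta _{i}$ of $\E XX^{\top }$ have sum one. The scalar case and Jensen's
inequality give
\begin{equation*}
c_{0}\E|X|^{-1/2}=\E|\langle g,X\rangle |^{-1/2}\leq
C\,\E\Bigl(\sum \theta _{i}g_{i}^{2}\Bigr)^{-1/4}\leq Cc_{0}.\qquad \square
\end{equation*}

\section{Auxiliary deterministic problem}

\label{aux}

In Sections \ref{aux}--\ref{div} the pair $(A,B)$ is controllable and every
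eigenvalue of $A$ has modulus greater than one. We fix an inner product on the
state space, not necessarily the standard one, and denote adjoints by a star.
Let $E_{j}$ be the range of $B_{j}$, let $\Pi _{j}$ be the orthogonal
projection onto $E_{j}$, and put $H=\sum_{j}\Pi _{j}$. For some numbers
$\kappa >s$ and $K\geq 1$ we assume
\begin{gather}
AA^{\ast }\geq I+\kappa H,  \tag{A1} \\
H\leq KI,\qquad \dim E_{j}\leq K\quad (j=1,\ldots ,r).  \tag{A2}
\end{gather}
Condition (A1) is a Riccati inequality: even at the better signal-to-noise
ratio $\kappa $, no control would decrease $\E|x_{k}|^{2}$. Condition (A2)
limits the overlap and the size of the groups of inputs. In these three
sections $C$ and $c$ are positive constants depending only on $\kappa $, $K$
and the law of $\xi $, whereas $C_{A}$ may also depend on the system. We write
$J=(A^{\ast })^{-1}$.

\medskip
\textbf{Lemma 2.} \textit{For all vectors $x,y$,}
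\begin{equation}
\sum_{l\geq 1}\sum_{j}|\Pi _{j}J^{l}y|^{2}\leq \frac{|y|^{2}}{\kappa },\qquad
\sum_{l\geq 0}\sum_{j}|\Pi _{j}A^{-l}x|^{2}\leq C|x|^{2}.  \label{sums}
\end{equation}
\textit{If $v^{j}\in E_{j}$ and $\bar{x}=Ax+\mu \sum_{j}v^{j}$, then}
\begin{equation}
|\bar{x}|^{2}+\sum_{j}|v^{j}|^{2}-|x|^{2}\geq
c\sum_{j}\bigl(|v^{j}|^{2}+|\Pi _{j}\bar{x}|^{2}\bigr).  \label{energy}
\end{equation}

\textbf{Proof.} Condition (A1) states that
\begin{equation}
|y|^{2}\geq |Jy|^{2}+\kappa \sum_{j}|\Pi _{j}Jy|^{2}.  \label{step}
\end{equation}
Together with (A2) it also gives
\begin{equation*}
|A^{-1}x|^{2}\leq \langle (I+\kappa H)^{-1}x,x\rangle \leq
|x|^{2}-\frac{\kappa }{1+\kappa K}\sum_{j}|\Pi _{j}x|^{2}.
\end{equation*}
Iterating these two inequalities yields (\ref{sums}).

Now put $y=Jx$. Then
$|x|^{2}=\langle y,Ax\rangle =\langle y,\bar{x}\rangle -\mu \sum \langle \Pi _{j}y,v^{j}\rangle $.
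Write $-|x|^{2}=-2|x|^{2}+|x|^{2}$, and use this identity for the first term
and (\ref{step}) for the second. The left side of (\ref{energy}) is then at
least
\begin{equation*}
|\bar{x}-y|^{2}+\sum_{j}\bigl(|v^{j}|^{2}+2\mu \langle \Pi _{j}y,v^{j}\rangle
+\kappa |\Pi _{j}y|^{2}\bigr).
\end{equation*}
Since $\kappa >\mu ^{2}$, each term of the sum is at least
$c(|v^{j}|^{2}+|\Pi _{j}y|^{2})$. Finally,
$\sum |\Pi _{j}\bar{x}|^{2}\leq 2K|\bar{x}-y|^{2}+2\sum |\Pi _{j}y|^{2}$.
\hfill $\square $

\medskip
For an exponent $q>2$, to be fixed in Lemma 3, define
\begin{equation*}
\Vert y\Vert _{\ast }=\Bigl(\sum_{l\geq 1}\sum_{j}|\Pi _{j}J^{l}y|^{q}\Bigr)^{1/q},
\qquad \Vert x\Vert =\max_{\Vert y\Vert _{\ast }=1}\langle y,x\rangle .
\end{equation*}
By controllability $\Vert \cdot \Vert _{\ast }$ is a norm. It is strictly
convex, so the maximizing $y$ is unique and depends continuously on $x\neq 0$.
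From (\ref{sums}) we have
\begin{equation}
\Vert y\Vert _{\ast }\leq \kappa ^{-1/2}|y|,\qquad
\Vert x\Vert \geq \kappa ^{1/2}|x|.  \label{compare}
\end{equation}

Our last hypothesis is that, for a large number $D$,
\begin{equation}
\Vert v\Vert \geq D|v|\qquad \text{for all }j\text{ and all }v\in E_{j}.  \tag{A3}
\end{equation}
To interpret it, put $p=q/(q-1)<2$. By duality, $\Vert x\Vert $ is the least
value of $(\sum |c_{l}^{j}|^{p})^{1/p}$ over all representations
$x=\sum_{l\geq 1}\sum_{j}A^{-l}c_{l}^{j}$ with $c_{l}^{j}\in E_{j}$. This is
the least $\ell ^{p}$ cost of driving the noiseless system from $x$ to zero in
infinite time. Thus (A3) says that an impulse through one group of inputs
cannot be undone by a few corrections of comparable size.

\section{The conjugate process}

\label{conj}

Let $\chi _{k}^{j}\in \{0,1\}$ be arbitrary $\F_{k}$-measurable variables, and
let $y_{0}$ be $\F_{0}$-measurable. Define
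\begin{equation}
y_{k+1}=Jy_{k}-\mu \sum_{j}\chi _{k}^{j}\eta _{k}^{j}z_{k}^{j},\qquad
z_{k}^{j}=\Pi _{j}Jy_{k}.  \label{dual}
\end{equation}
If all $\chi _{k}^{j}$ equal one, then $\langle y_{k},x_{k}\rangle $ is a local
martingale under every control; see (\ref{pair}) below. The next proof passes
from the exponent $2$ to a nearby one by interpolation, a device familiar from
elliptic regularity \cite{Meyers}.

\medskip
\textbf{Lemma 3.} \textit{There is $q\in (2,3]$, depending only on $\kappa $,
$K$ and the law of $\xi $, such that $\Vert y_{0}\Vert _{\ast }=1$ implies}
\begin{equation*}
\E\sum_{k,j}|z_{k}^{j}|^{q}\leq C,\qquad
\Prob\bigl(\sup_{k}\Vert y_{k}\Vert _{\ast }>t\bigr)\leq Ct^{-q},\qquad
\E\Vert y_{k}\Vert _{\ast }^{2}\leq \frac{C_{A}}{k+1}.
\end{equation*}

\textbf{Proof.} Fix a finite horizon. For families $f=(f_{k}^{j})$ of random
vectors in the complexified state space use the norms
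$\Vert f\Vert _{q}^{q}=\sum_{k,j}\E|f_{k}^{j}|^{q}$. Put
$R_{l}^{ji}=\Pi _{j}J^{l}\Pi _{i}$ and
\begin{equation*}
(\mathcal{K}f)_{k}^{j}=\sum_{l<k}\sum_{i}\eta _{l}^{i}R_{k-l}^{ji}\,
\E(f_{l}^{i}\mid \F_{l}).
\end{equation*}
In the lexicographic order of $(l,i)$ the terms are martingale differences.
Their orthogonality and (\ref{sums}) give
$\Vert \mathcal{K}f\Vert _{2}\leq \kappa ^{-1/2}\Vert f\Vert _{2}$.
Burkholder's inequality in Hilbert space and Minkowski's inequality give
\begin{equation*}
\Vert (\mathcal{K}f)_{k}^{j}\Vert _{L^{4}}^{2}\leq
C\sum_{l<k}\sum_{i}|R_{k-l}^{ji}|_{\mathrm{HS}}^{2}\,\Vert f_{l}^{i}\Vert _{L^{4}}^{2},
\end{equation*}
where $|\cdot |_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. Apply the first
part of (\ref{sums}) to an orthonormal basis of $E_{i}$, and the second part
to one of $E_{j}$. These bases have at most $K$ elements, so the sums of
$|R_{k-l}^{ji}|_{\mathrm{HS}}^{2}$ over $(k,j)$ and over $(l,i)$ are both at
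most $C$. By Schur's test,
$\Vert \mathcal{K}f\Vert _{4}\leq C\Vert f\Vert _{4}$.

By the Riesz--Thorin theorem, the norm of $\mathcal{K}$ for the exponent given
by $1/q=(1-\theta )/2+\theta /4$ is at most
$\kappa ^{-(1-\theta )/2}C^{\theta }$. Since $|\mu |\kappa ^{-1/2}<1$, we can
fix $q\in (2,3]$ so that $|\mu |$ times this bound is less than one. Solving
(\ref{dual}), we obtain
\begin{equation*}
z=g-\mu \mathcal{K}(\chi z),\qquad g_{k}^{j}=\Pi _{j}J^{k+1}y_{0}.
\end{equation*}
Here $\Vert g\Vert _{q}\leq 1$, and $\Vert z\Vert _{q}$ is finite on a finite
horizon. Hence $\Vert z\Vert _{q}\leq C$ for every horizon, which is the first
assertion.

For $l\geq k$ we have $\E(z_{l}^{j}\mid \F_{k})=\Pi _{j}J^{l-k+1}y_{k}$.
Jensen's inequality therefore gives
$\Vert y_{k}\Vert _{\ast }^{q}\leq \E(\sum_{l,j}|z_{l}^{j}|^{q}\mid \F_{k})$.
The second assertion follows from Doob's maximal inequality.

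Finally, (\ref{step}) gives
$\E|y_{k+1}|^{2}\leq \E|y_{k}|^{2}-(\kappa -s)\E\sum_{j}|z_{k}^{j}|^{2}$.
So $\E|y_{k}|^{2}$ is nonincreasing and
$\E\sum_{k,j}|z_{k}^{j}|^{2}\leq C\,\E|y_{0}|^{2}\leq C_{A}$. The spectral
radius of $J$ is less than one, and by (\ref{dual}) and orthogonality
\begin{equation*}
\sum_{k}\E|y_{k}|^{2}\leq \Bigl(\sum_{l\geq 0}|J^{l}|^{2}\Bigr)
\Bigl(\E|y_{0}|^{2}+s\,\E\sum_{k,j}|z_{k}^{j}|^{2}\Bigr)\leq C_{A}.
\end{equation*}
Monotonicity and (\ref{compare}) now give the third assertion.\hfill $\square $

\section{Divergence theorem}

\label{div}

The next lemma rests on an alternative. If the controller uses one input
strongly, then by (A3) the noise makes $\Vert x\Vert $ very large. As long as
it uses every input weakly, $\langle y_{k},x_{k}\rangle $ stays almost
constant while $y_{k}$ tends to zero, so the state must grow.

\medskip
\textbf{Lemma 4.} \textit{There are $D$ and $L$, depending only on $\kappa $,
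$K$ and the law of $\xi $, with the following property. If (A1)--(A3) hold,
there is an integer $T$, depending on the system, such that for every
$\F_{0}$-measurable $x_{0}\neq 0$ and every control some stopping time $\tau $
satisfies $1\leq \tau \leq T+1$ and}
\begin{equation*}
\E\bigl(\Vert x_{\tau }\Vert ^{-1/8}\mid \F_{0}\bigr)\leq
\tfrac{1}{2}\Vert x_{0}\Vert ^{-1/8},\qquad
\Vert x_{k}\Vert \geq \frac{\Vert x_{0}\Vert }{2L}\quad (k<\tau ).
\end{equation*}

\textbf{Proof.} Dividing the state and the control by $\Vert x_{0}\Vert $, we
may assume $\Vert x_{0}\Vert =1$. The time $\tau $ will be defined pathwise,
and our assumptions survive conditioning on an event of $\F_{0}$. It therefore
suffices to bound the unconditional expectation.

Let $L\geq 1$, $0<\varepsilon <1$ and $T\geq 1$ be parameters. Put
\begin{gather*}
v_{k}^{j}=B_{j}u_{k}^{j},\qquad \bar{x}_{k}=Ax_{k}+\mu \sum_{j}v_{k}^{j},\qquad
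w_{k}^{j}=\Pi _{j}\bar{x}_{k}, \\
\ell _{k}^{2}=|\bar{x}_{k}|^{2}+\sum_{j}|v_{k}^{j}|^{2},\qquad
e_{k}=\sum_{j}\bigl(|v_{k}^{j}|^{2}+|w_{k}^{j}|^{2}\bigr).
\end{gather*}
Then $x_{k+1}=\bar{x}_{k}+\sum_{j}\eta _{k}^{j}v_{k}^{j}$,
$\E(|x_{k+1}|^{2}\mid \F_{k})=\ell _{k}^{2}$ and $e_{k}\leq K\ell _{k}^{2}$.
Choose $y_{0}$ with $\Vert y_{0}\Vert _{\ast }=\langle y_{0},x_{0}\rangle =1$.
Define $y_{k}$ by (\ref{dual}), where $\chi _{k}^{j}$ is the indicator of
$|w_{k}^{j}|\leq \varepsilon $, and put $\pi _{k}=\langle y_{k},x_{k}\rangle $.

Let $\sigma $ be the first $k$ at which one of the following holds:
\begin{gather*}
\text{(a) }\pi _{k}<\tfrac{1}{2};\qquad \text{(b) }\Vert y_{k}\Vert _{\ast }>L;\qquad
\text{(c) }\ell _{k}>L; \\
\text{(d) }\max_{j}|v_{k}^{j}|>\varepsilon ^{3};\qquad \text{(e) }k=T.
\end{gather*}
Let $\Omega _{0}$ be the event that (c) or (d) holds at time $\sigma $, while
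(a) and (b) do not. Put $\tau =\sigma +1$ on $\Omega _{0}$ and $\tau =\sigma $
otherwise. None of (a), (b), (e) holds at $k=0$, so $\tau \geq 1$. For
$k<\tau $ neither (a) nor (b) holds, so $\Vert x_{k}\Vert \geq 1/(2L)$. In
Steps 1--3 all estimates at time $k$ are made on the event $\{k<\sigma \}$,
and the index $k$ is omitted inside sums.

\textit{Step 1. The energy spent before $\sigma $.} We have
$|x_{k+1}|^{2}=\ell _{k}^{2}+U_{k}$, where
\begin{equation*}
U_{k}=2\sum_{j}\eta ^{j}\langle w^{j},v^{j}\rangle
+\sum_{i,j}(\eta ^{i}\eta ^{j}-\delta _{ij})\langle v^{i},v^{j}\rangle .
\end{equation*}
Since $|v^{i}|\leq 1$, we have
$\sum_{i}\langle v^{i},v^{j}\rangle ^{2}\leq \sum_{i}|\Pi _{i}v^{j}|^{2}\leq K|v^{j}|^{2}$.
So (\ref{whittle}) gives $\E(U_{k}^{2}\mid \F_{k})\leq Ce_{k}$. The number
$\mathcal{E}=\E\sum_{k<\sigma }e_{k}$ is finite, and by (\ref{energy})
\begin{equation*}
c\,\mathcal{E}\leq \E\bigl(|x_{\sigma }|^{2}-|x_{0}|^{2}\bigr)\leq
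L^{2}+\E\Bigl(\sum_{k<\sigma }U_{k}^{2}\Bigr)^{1/2}\leq L^{2}+C\sqrt{\mathcal{E}}.
\end{equation*}
Hence $\mathcal{E}\leq CL^{2}$.

\textit{Step 2. The pairing is almost constant.} Expanding
$\langle y_{k+1},x_{k+1}\rangle $ gives $\pi _{k+1}-\pi _{k}=d_{k}+M_{k}$, where
\begin{equation}
\begin{split}
d_{k}& =\mu \sum_{j}(1-\chi ^{j})\langle z^{j},v^{j}\rangle , \\
M_{k}& =\sum_{j}\eta ^{j}\langle z^{j},v^{j}-\mu \chi ^{j}w^{j}\rangle
-\mu \sum_{i,j}\chi ^{i}(\eta ^{i}\eta ^{j}-\delta _{ij})\langle z^{i},v^{j}\rangle .
\end{split}
\label{pair}
\end{equation}
We have $|z^{j}|\leq \Vert y_{k}\Vert _{\ast }\leq L$,
$|v^{j}|\leq \varepsilon ^{3}$ and $1-\chi ^{j}\leq |w^{j}|^{2}/\varepsilon ^{2}$.
Therefore
\begin{equation}
|d_{k}|\leq CL\varepsilon e_{k}\leq CL^{3}\varepsilon .  \label{drift}
\end{equation}
The variable $M_{k}$ has conditional mean zero, and by (\ref{whittle})
\begin{equation*}
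\E(M_{k}^{4}\mid \F_{k})\leq CV_{k}^{2},\qquad V_{k}=\sum_{i}|z^{i}|^{2}t_{i},\qquad
t_{i}=\chi ^{i}|w^{i}|^{2}+\sum_{j}|\Pi _{i}v^{j}|^{2}.
\end{equation*}
Here $\sum_{i}t_{i}\leq Ke_{k}$. Moreover
$|\Pi _{i}v^{j}|^{2}\leq \varepsilon ^{6}\tr(\Pi _{i}\Pi _{j})$ and
$\tr(\Pi _{i}H)\leq K^{2}$, so that $t_{i}\leq C\varepsilon ^{2}$. Separating
the cases $|z^{i}|\leq \varepsilon $ and $|z^{i}|>\varepsilon $, we get
\begin{equation*}
|z^{i}|^{2}t_{i}\leq \varepsilon ^{2}t_{i}+C\varepsilon ^{4-q}|z^{i}|^{q}.
\end{equation*}
Since $q\leq 3$, Step 1 and Lemma 3 give the first of the bounds
\begin{equation}
\E\sum_{k<\sigma }V_{k}\leq CL^{2}\varepsilon ,\qquad
V_{k}\leq K^{2}L^{2}\ell _{k}^{2}.  \label{var}
\end{equation}
The second follows from $|z^{i}|\leq L$. By (\ref{drift}) and (\ref{var}),
\begin{equation}
\Prob(\pi _{\sigma }<\tfrac{1}{2})\leq 2\E|\pi _{\sigma }-1|\leq
CL\varepsilon \,\mathcal{E}+CL\sqrt{\varepsilon }\leq CL^{3}\sqrt{\varepsilon }.
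\label{fail}
\end{equation}

\textit{Step 3. A large last jump.} Take $\varepsilon $ so small that
(\ref{drift}) gives $|d_{k}|\leq 1/8$. If $\pi _{\sigma }<1/4$, then
$|M_{k}|>1/8$ for $k=\sigma -1$. By H\"{o}lder's inequality, Lemma 1 and the
second bound in (\ref{var}),
\begin{align*}
\E\bigl(|x_{k+1}|^{-1/8}\mathbf{1}_{|M_{k}|>1/8}\mid \F_{k}\bigr)
& \leq C\bigl(\ell _{k}^{-1/2}\bigr)^{1/4}\bigl(V_{k}^{2}\bigr)^{3/4} \\
& \leq CL\ell _{k}^{7/8}V_{k}\leq CL^{2}V_{k}.
\end{align*}
Summing over $k<\sigma $ and using (\ref{compare}), we obtain
\begin{equation}
\E\bigl(\Vert x_{\sigma }\Vert ^{-1/8};\ \pi _{\sigma }<\tfrac{1}{4}\bigr)\leq
CL^{4}\varepsilon .  \label{jump}
\end{equation}

\textit{Step 4. Choice of the parameters.} On $\Omega _{0}$ apply Lemma 1
conditionally on $\F_{\sigma }$. In case (c) use its first inequality and
(\ref{compare}). In case (d) use its second inequality and (A3). With Jensen's
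inequality this gives
\begin{equation*}
\E\bigl(\Vert x_{\tau }\Vert ^{-1/8};\ \Omega _{0}\bigr)\leq
CL^{-1/8}+C(D\varepsilon ^{3})^{-1/8}.
\end{equation*}
Outside $\Omega _{0}$ we have $\tau =\sigma $, and one of (a), (b), (e) holds.
The case $\pi _{\sigma }<1/4$ is covered by (\ref{jump}). Otherwise
$\Vert x_{\sigma }\Vert ^{-1}\leq 4\Vert y_{\sigma }\Vert _{\ast }$. Put
$Y=\sup_{k}\Vert y_{k}\Vert _{\ast }$. Lemma 3 gives $\E Y^{1/4}\leq C$, so by
the Cauchy--Schwarz inequality this last case contributes at most
\begin{equation*}
C\bigl(\Prob(\pi _{\sigma }<\tfrac{1}{2})+\Prob(Y>L)\bigr)^{1/2}
+C\,\E\Vert y_{T}\Vert _{\ast }^{1/8}.
\end{equation*}
Using (\ref{fail}) and Lemma 3 once more, we arrive at
\begin{equation*}
\E\Vert x_{\tau }\Vert ^{-1/8}\leq
C\bigl(L^{-1/8}+L^{4}\varepsilon ^{1/4}+(D\varepsilon ^{3})^{-1/8}\bigr)+C_{A}T^{-1/16}.
\end{equation*}
Choose $L$, $\varepsilon $, $D$ and $T$, in this order, so that each of the
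four terms is at most $1/8$. Only $T$ depends on the system.\hfill $\square $

\medskip
\textbf{Theorem 1.} \textit{Let $\xi $ have a bounded density and a finite
eighth moment, and let $\kappa >s$ and $K\geq 1$. There are $q>2$ and $D$,
depending only on $\kappa $, $K$ and the law of $\xi $, with the following
property. Suppose that $(A,B)$ is controllable, that all eigenvalues of $A$
have modulus greater than one, and that (A1)--(A3) hold for some inner product.
Then the system (\ref{sys}) is divergent from every $x_{0}\neq 0$.}

\textbf{Proof.} The assumptions on the noise are preserved by a shift through
a bounded stopping time. Repeated use of Lemma 4 therefore gives stopping
times $0=\tau _{0}<\tau _{1}<\ldots $ with $\tau _{i+1}-\tau _{i}\leq T+1$ and
$\E\Vert x_{\tau _{i}}\Vert ^{-1/8}\leq 2^{-i}\Vert x_{0}\Vert ^{-1/8}$. If
$\tau _{i}\leq N<\tau _{i+1}$, then $i+1>N/(T+1)$ and
$\Vert x_{N}\Vert \geq \Vert x_{\tau _{i}}\Vert /(2L)$. Summing over these $i$
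gives, for every control,
\begin{equation*}
\E\Vert x_{N}\Vert ^{-1/8}\leq 4(2L)^{1/8}\,2^{-N/(T+1)}\Vert x_{0}\Vert ^{-1/8}.
\qquad \square
\end{equation*}

\textbf{Example 1.} Condition (A3) cannot be omitted. Let $\xi $ be uniform on
$[0,1]$ before rescaling, so that $s=3$. Take $A=aI$ and $B=I$, with a separate
gain for each coordinate and $2<a<e$. Conditions (A1) and (A2) hold with
$\kappa =a^{2}-1$ and $K=1$. Yet the feedback $u=-ax$ multiplies each
coordinate by a copy of $a(1-\xi )$, and $\E\log (a(1-\xi ))=\log a-1<0$. Hence
$x_{N}\rightarrow 0$ almost surely.

\textbf{Example 2.} Replace $aI$ in Example 1 by $aO$, where $O$ is orthogonal
and all entries of $O,O^{2},\ldots ,O^{d}$ have modulus at most $\alpha $. For
a coordinate vector $v$ we have $\Vert v\Vert \geq 1/\Vert v\Vert _{\ast }$ and
\begin{equation*}
\Vert v\Vert _{\ast }^{q}\leq \alpha ^{q-2}\sum_{1\leq l\leq d}a^{-lq}+\sum_{l>d}a^{-lq}.
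\end{equation*}
So the system is divergent from every $x_{0}\neq 0$ once $d$ is large and
$\alpha $ is small. An explicit $O$ acts on a $d$-fold tensor power by a large
normalized Hadamard matrix in the first factor, followed by the cyclic shift
of the factors.

\section{Conditions of stabilizability}

\label{cond}

Let $(A,B)$ be controllable, with all eigenvalues of modulus greater than one.
The Gramian $G=\sum_{l\geq 1}A^{-l}BB^{\top }(A^{-l})^{\top }$ is positive
definite and satisfies $AGA^{\top }=G+BB^{\top }$. Give the state space the
inner product $\langle x,y\rangle =x^{\top }G^{-1}y$, and keep the standard one
on the space of controls. Then
\begin{equation}
AA^{\ast }=I+BB^{\ast },\qquad B^{\ast }B=B^{\top }G^{-1}B.  \label{gram}
\end{equation}
Part (i) of the next lemma is the usual minimum-energy argument, compare
\cite{Elia,XXQ}.

\medskip
\textbf{Lemma 5.} \textit{(i) If $B_{j}^{\ast }B_{j}\leq \kappa I$ for all $j$
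and some $\kappa <s$, then the system is stabilizable.}

\textit{(ii) If $B_{j}^{\ast }B_{j}\geq \kappa I$ for all $j$ and some
$\kappa >s$, then (A1) holds, $\kappa H\leq BB^{\ast }$, and}
\begin{equation}
\sqrt{\kappa }\,\Vert y\Vert _{\ast }\leq
\Bigl(\sum_{l\geq 1}\sum_{j}|B_{j}^{\ast }J^{l}y|^{q}\Bigr)^{1/q}.  \label{test}
\end{equation}

\textbf{Proof.} (i) Take $u_{k}=-\mu ^{-1}B^{\ast }Jx_{k}$. By (\ref{gram}),
$x_{k+1}=Jx_{k}+\sum_{j}\eta _{k}^{j}B_{j}u_{k}^{j}$ and
$|x_{k}|^{2}=|Jx_{k}|^{2}+s|u_{k}|^{2}$. Hence
\begin{equation*}
\E|x_{k+1}|^{2}\leq \E|x_{k}|^{2}-(s-\kappa )\E|u_{k}|^{2}.
\end{equation*}
As at the end of the proof of Lemma 3, this gives
$\E|x_{k}|^{2}\leq C_{A}|x_{0}|^{2}/(k+1)$. The mean square is therefore halved
in a fixed number of steps from any state, so it decays exponentially.

(ii) The hypothesis gives $B_{j}B_{j}^{\ast }\geq \kappa \Pi _{j}$. All three
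assertions follow from this and (\ref{gram}).\hfill $\square $

\medskip
In the next two theorems the system is drawn at random once, independently of
the gains, and is known to the controller. The words ``with high probability''
refer to this draw and mean with probability tending to one as
$n\rightarrow \infty $.

Consider first $n$ oscillators driven by $m$ inputs. The state space is
$\mathbb{C}^{n}$, regarded as a real space, and
\begin{equation}
(Ax)_{i}=\lambda _{i}x_{i},\qquad \lambda _{i}=e^{a_{i}+\mathrm{i}\phi _{i}},\qquad
(Bu)_{i}=\beta _{i}^{\top }u,\quad u\in \R^{m}.  \label{osc}
\end{equation}
The growth rates $a_{i}$ are nonrandom and satisfy
$a_{-}\leq na_{i}\leq a_{+}$ and $2\sum a_{i}=h$, for fixed positive
$a_{-},a_{+},h$. Thus $h=\log \det A$. The frequencies $\phi _{i}$ have a fixed
density on $(0,\pi )$, the $\beta _{i}$ are standard Gaussian vectors in
$\R^{m}$, and all these variables are independent. The inputs are divided in
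any fixed way into $r$ groups. For $r=1$ one gain multiplies the whole control,
as in \cite{Smirnov}, and for $r=m$ every input has its own gain.

\medskip
\textbf{Theorem 2.} \textit{Let $\xi $ have a bounded density and a finite
eighth moment, and let $m$ be fixed. If $h<\frac{m}{2}\log (1+s)$, then with
high probability the system (\ref{osc}) is stabilizable. If
$h>\frac{m}{2}\log (1+s)$, then with high probability it is divergent from
every $x_{0}\neq 0$.}

\textbf{Proof.} Almost surely the numbers $\lambda _{i},\bar{\lambda}_{i}$ are
distinct and all $\beta _{i}\neq 0$, so the system is controllable. Put
$W=B^{\ast }B$. We first show that
\begin{equation}
W\rightarrow (e^{2h/m}-1)I\quad \text{in probability}.  \label{W}
\end{equation}
By (\ref{gram}), $\det (I+W)=e^{2h}$. The least-squares formula gives
\begin{equation*}
u^{\top }Wu=\min \Bigl\{\sum_{l\geq 1}|u_{l}|^{2}:\ Bu=\sum_{l\geq 1}A^{-l}Bu_{l}\Bigr\}.
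\end{equation*}
Deleting the $i$th oscillator removes a constraint. The corresponding matrix
$W_{i}$ therefore satisfies $W_{i}\leq W$, and $\det (I+W_{i})=e^{2h-4a_{i}}$.
The eigenvalues of $(I+W_{i})^{-1}(I+W)$ are thus at least one and have
product $e^{4a_{i}}$. Consequently
\begin{equation*}
0\leq W-W_{i}\leq (e^{4a_{i}}-1)e^{2h}I.
\end{equation*}
By the Efron--Stein inequality each entry of $W$ has variance $O(1/n)$. The
law of $W$ is invariant under orthogonal conjugation, so $\E W$ is a multiple
of $I$. The value of $\det (I+W)$ identifies the limit of this multiple, which
proves (\ref{W}).

The first assertion now follows from Lemma 5(i). For the second, fix $\kappa $
with $s<\kappa <e^{2h/m}-1$. With high probability Lemma 5(ii) applies, and
(A2) holds with $K=m$. Take $q$ and $D$ from Theorem 1. It remains to check
(A3). We do this with random power sums, which were used for a related
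$\ell ^{1}$ extremal problem in \cite{GMP}.

Choose a set $\Delta $ of positive Lebesgue measure on which the density of
$\phi _{1}$ lies between two positive constants. To a bounded measurable
complex function $\psi $ vanishing outside $\Delta $ associate the sequence
\begin{equation*}
c_{l}=\operatorname{Re}\E\bigl(\psi (\phi _{1})e^{-\mathrm{i}l\phi _{1}}\bigr),\qquad l\geq 0.
\end{equation*}
It belongs to $\ell ^{2}$ by Bessel's inequality. These sequences form a dense
subspace of real $\ell ^{2}$. Indeed, if $(f_{l})$ is orthogonal to all of
them, then the $H^{2}$ function $\sum_{l\geq 0}f_{l}e^{\mathrm{i}l\phi }$
vanishes almost everywhere on $\Delta $, and so is zero by the uniqueness
theorem of F.\ and M.\ Riesz. Given $\varepsilon >0$, we can therefore fix
$\psi $ with $c_{0}=1$ and $\sum_{l\geq 1}c_{l}^{2}\leq \varepsilon ^{2}$.

Define the $m\times m$ matrices
\begin{equation*}
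\Gamma _{l}=\frac{1}{n}\sum_{i=1}^{n}\operatorname{Re}\bigl(\psi (\phi _{i})\lambda _{i}^{-l}\bigr)
\beta _{i}\beta _{i}^{\top },\qquad l\geq 0.
\end{equation*}
Then $\E\Gamma _{0}=I$ and $|\E\Gamma _{l}|\leq |c_{l}|$. The fourth-moment
bound for sums of independent variables gives
\begin{equation*}
\sum_{l\geq 0}\E|\Gamma _{l}-\E\Gamma _{l}|^{q}\leq
C_{\psi ,m}\,n^{-q/2}\sum_{l\geq 0}e^{-qla_{-}/n}=O(n^{1-q/2}).
\end{equation*}
This tends to zero because $q>2$. So with high probability
$\Gamma _{0}\geq I/2$ and $(\sum_{l\geq 1}|\Gamma _{l}|^{q})^{1/q}\leq 2\varepsilon $.

For a unit vector $u\in \R^{m}$ define $y$ by
$\langle y,x\rangle =n^{-1}\operatorname{Re}\sum_{i}\psi (\phi _{i})(\beta _{i}^{\top }u)x_{i}$.
Then $B^{\ast }J^{l}y=\Gamma _{l}u$. Hence $\langle y,Bu\rangle \geq 1/2$, and
(\ref{test}) gives $\sqrt{\kappa }\,\Vert y\Vert _{\ast }\leq 2\varepsilon $.
It follows that $\Vert Bu\Vert \geq \sqrt{\kappa }/(4\varepsilon )$, whereas
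$|Bu|^{2}=u^{\top }Wu\leq e^{2h}$. For small $\varepsilon $ this is (A3), and
Theorem 1 applies.\hfill $\square $

\medskip
We now let the number of inputs grow with the dimension. Let $A_{n}$ be
nonrandom real normal $n\times n$ matrices with $|A_{n}|\leq \Lambda $, whose
empirical eigenvalue distributions converge weakly to a measure $\nu $. Let
$B=(b_{1},\ldots ,b_{n})$ be a Haar distributed orthogonal matrix, and give
each column its own gain:
\begin{equation}
x_{k+1}=A_{n}x_{k}+\sum_{j=1}^{n}\xi _{k}^{j}b_{j}u_{k}^{j}.  \label{full}
\end{equation}
Put $s_{\ast }=\int (|\lambda |^{2}-1)^{+}\,d\nu (\lambda )$.

\medskip
\textbf{Theorem 3.} \textit{Let $\xi $ have a bounded density and a finite
eighth moment.}

\textit{(i) If $s>s_{\ast }$, then with high probability the system
(\ref{full}) is stabilizable.}

\textit{(ii) Suppose that $s<s_{\ast }$ and that the support of $\nu $ has an
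accumulation point in $\{|\lambda |>1\}$. Fix $\rho >1$. Then with high
probability the system (\ref{full}) is divergent from every $x_{0}$ that has a
nonzero component in the spectral subspace of $A_{n}$ for $|\lambda |>\rho $.}

\textbf{Proof.} For a nonrandom real matrix $F$ put
\begin{equation*}
\omega (F)=\max_{i,j}\bigl|b_{j}^{\top }Fb_{i}-\delta _{ij}n^{-1}\tr F\bigr|.
\end{equation*}
By concentration of Lipschitz functions on the sphere, each term of this
maximum has $L^{t}$ norm at most $C_{t}|F|n^{-1/2}$ for every $t\geq 1$. For
$i\neq j$ one first conditions on $b_{j}$. Hence
\begin{equation}
\E\,\omega (F)\leq C_{t}|F|\,n^{2/t-1/2}.  \label{haar}
\end{equation}

(i) Choose $\theta >1$ with $\int (\theta ^{2}|\lambda |^{2}-1)^{+}d\nu <s$.
Let $P$ be the orthogonal projection onto the spectral subspace $X$ of $A_{n}$
for $|\lambda |>1/\theta $. The pair $(\theta A_{n}|_{X},PB)$ is controllable.
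By normality its inverse Gramian is $\theta ^{2}A_{n}^{\top }A_{n}-I$ on $X$.
By (\ref{haar}) the numbers
$B_{j}^{\ast }B_{j}=b_{j}^{\top }(\theta ^{2}A_{n}^{\top }A_{n}-I)Pb_{j}$
converge to the above integral in probability, uniformly in $j$. So with high
probability Lemma 5(i) gives a stabilizing feedback for this pair. Divided by
$\theta $, it stabilizes $(A_{n}|_{X},PB)$. On $X^{\perp }$ the norm of $A_{n}$
is at most $1/\theta $, and the input decays exponentially in mean square.
Hence the whole state does so.

(ii) Decreasing $\rho $ only strengthens the assertion. We may therefore assume
that $\nu \{|\lambda |=\rho \}=0$, that the support of $\nu $ has infinitely
many points in $\{|\lambda |>\rho \}$, and that
\begin{equation*}
s<\kappa <\int_{|\lambda |>\rho }(|\lambda |^{2}-1)\,d\nu
\end{equation*}
for some $\kappa $. Now let $P$ be the orthogonal projection onto the spectral
subspace $X$ for $|\lambda |>\rho $. The process $Px_{k}$ obeys (\ref{sys})
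with the controllable pair $(A_{n}|_{X},PB)$, so it suffices to verify
(A1)--(A3) for this pair.

Its inverse Gramian is $S=(A_{n}^{\top }A_{n}-I)P$, restricted to $X$. By
(\ref{haar}), with high probability
$B_{j}^{\ast }B_{j}=b_{j}^{\top }Sb_{j}\geq \kappa $ for all $j$. Lemma 5(ii)
gives (A1). The operator $BB^{\ast }$ of this pair equals $S$, whose
eigenvalues are at most $\Lambda ^{2}$. So (A2) holds with
$K=\max (1,\Lambda ^{2}/\kappa )$. Take $q$ and $D$ from Theorem 1.

To a continuous function $\psi $ on $\{\rho \leq |\lambda |\leq \Lambda \}$
with $\psi (\bar{\lambda})=\overline{\psi (\lambda )}$ associate the sequence
$c_{l}=\int_{|\lambda |>\rho }\psi (\lambda )\lambda ^{-l}d\nu $, $l\geq 0$. It
is real, because $\nu $ is invariant under conjugation. These sequences are
again dense in $\ell ^{2}$. Indeed, let $(f_{l})$ be orthogonal to all of them.
The function $f(\lambda )=\sum f_{l}\lambda ^{-l}$ is analytic in
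$|\lambda |>1$. Taking $\psi =\bar{f}$ shows that $f$ vanishes on the support
of $\nu $ in $\{|\lambda |>\rho \}$, and hence $f=0$. Given $\varepsilon >0$,
fix $\psi $ with $c_{0}=1$ and $\sum_{l\geq 1}c_{l}^{2}\leq \varepsilon ^{2}$.

Let $F_{l}$ be the real matrix equal to $\psi (A_{n})A_{n}^{-l}$ on $X$ and to
zero on $X^{\perp }$. Its standard operator norm is at most
$C_{\psi }\rho ^{-l}$, and $n^{-1}\tr F_{l}\rightarrow c_{l}$ for each $l$.
Define $y_{j}\in X$ by $\langle y_{j},x\rangle =b_{j}^{\top }F_{0}x$. Then
$B_{i}^{\ast }J^{l}y_{j}=b_{j}^{\top }F_{l}b_{i}$, and (\ref{test}) gives
\begin{equation*}
\sqrt{\kappa }\,\max_{j}\Vert y_{j}\Vert _{\ast }\leq
\Bigl(\sum_{l\geq 1}|n^{-1}\tr F_{l}|^{q}\Bigr)^{1/q}+n^{1/q}\sum_{l\geq 1}\omega (F_{l}).
\end{equation*}
By dominated convergence the first term has a limit not exceeding
$\varepsilon $. By (\ref{haar}) the second has expectation
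$O(n^{1/q+2/t-1/2})$, which tends to zero for large $t$ because $q>2$. Also
$\langle y_{j},Pb_{j}\rangle =b_{j}^{\top }F_{0}b_{j}\geq 1/2$ for all $j$ with
high probability. Thus $\Vert Pb_{j}\Vert \geq \sqrt{\kappa }/(4\varepsilon )$
for all $j$ with high probability, whereas
$\langle Pb_{j},Pb_{j}\rangle =b_{j}^{\top }Sb_{j}\leq \Lambda ^{2}$. For small
$\varepsilon $ this is (A3).\hfill $\square $

\medskip
Example 1 shows that some condition on the support of $\nu $ is needed in
Theorem 3(ii). The last example shows that the stabilization achieved there is
destroyed by weak coupling.

\textbf{Example 3.} Let $B=I$, with independent gains, and let
$A_{n}=aI+\gamma Z_{n}$ with $0<2\gamma <a-1$. Here $Z_{n}$ is drawn from the
Gaussian orthogonal ensemble, normalized so that its limiting spectral law is
the semicircle on $[-2,2]$. By orthogonal invariance we may replace $B$ by an
independent Haar matrix, and then condition on $Z_{n}$. With high probability
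the whole spectrum of $A_{n}$ lies beyond some fixed $\rho >1$. Theorem 3 gives
the threshold
\begin{equation*}
a^{2}+\gamma ^{2}=1+s.
\end{equation*}
For instance, take $a=5/2$ and gains uniform on $[0,1]$. For $\gamma =0$ a
decentralized linear feedback brings the state to zero almost surely. For
every fixed $\gamma \in (0,3/4)$, with high probability,
$\varphi _{N}(x_{0},Q)$ tends to zero exponentially for every $x_{0}\neq 0$ and
every bounded $Q$.

\end{document}
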